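\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textwidth=6in,textheight=8.5in]{geometry}
\usepackage[round,semicolon,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\CLBIC}{\operatorname{CLBIC}_n}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N^-}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}

\title{Consistency of DAG-CLIP:\\ A Short Proof by Sorting a Topological Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DAG-CLIP learns a directed acyclic graph (DAG) among latent variables by screening with a penalized pairwise likelihood and then deleting edges one at a time. Zhang, Chen and Moustaki showed that it consistently recovers the true Markov equivalence class. Their argument depends on Chickering's proof of Meek's conjecture, which guarantees that the deletions cannot stall. In this paper, we give a short proof of their theorem that does not use this result. The key observation concerns two consecutive nodes in a topological order of a fitted graph from which no edge can be removed. If the second is a true ancestor of an earlier node and the first is not, then the two are either nonadjacent or joined by a covered edge. The order can therefore be sorted into a true causal order without leaving the equivalence class. The remaining steps are a compactness argument, a Taylor expansion and a trace inequality. The same observation also proves Meek's conjecture itself.
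\end{abstract}

\begin{quotation}\small\noindent\textbf{Keywords:}
Causal discovery, latent variables, Markov equivalence class, Meek's conjecture, composite likelihood
\end{quotation}

\section{Introduction}\label{sec:intro}

\subsection{Background}

Many methods for learning a directed acyclic graph (DAG) first find a graph that is rich enough to describe the data and then remove edges while an information criterion improves. \citet{zhang2026a} proposed such a method, DAG-CLIP, for Gaussian latent variables observed through possibly categorical indicators. Their main theorem states that its output is the Markov equivalence class (MEC) of the true DAG with probability tending to one.

The main difficulty in this theorem is combinatorial. A DAG may describe the true distribution and lie outside the true MEC, and yet have no edge that can be removed. One must show that some \emph{equivalent} DAG then has a removable edge. \citet{zhang2026a} obtain this from Theorem~4 of \citet{chickering2002}, which settled a conjecture of \citet{meek1997} and has a long proof. A complete proof of consistency along their lines includes that proof.

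\subsection{Contributions}

The contribution of this paper is threefold.

\begin{enumerate}
\item We prove directly that a removable edge exists. The proof makes one extremal choice of a topological order and examines one pair of consecutive nodes in one undirected graph. It uses only the Markov property and the description of Markov equivalence by v-structures. It is given in full in Section~\ref{sup:graph}.

\item We deduce Theorem~1 of \citet{zhang2026a} for the same model, algorithm and numerical tolerances, without invoking any of their propositions or lemmas. A single compactness inequality excludes misspecified graphs in both steps of the algorithm. We need neither the limiting distribution of a likelihood ratio nor a separate proof that the true MEC is the sparsest one.

\item We show that the same argument gives Chickering's theorem, including its bound on the number of operations.
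\end{enumerate}

\subsection{Related Literature}

We discuss three lines of work: proofs of Meek's conjecture, searches over node orders, and model selection by composite likelihood.

\citet{kocka2001} verified the conjecture for DAGs that differ in at most one adjacency, and \citet{chickering2002} proved it in general. \citet{pena2011a} corrected two procedures of \citet{matzkevich1993} that adapt a DAG to a prescribed order by adding and reversing edges. \citet{pena2011b} used a procedure of this kind to prove the conjecture for chain graphs. These general proofs are the closest earlier work. They start from the sparser graph and add carefully chosen edges. A case analysis of active paths then shows that no addition destroys an independence of the target graph. We start from the denser graph and never add an edge, so this analysis is not needed.

Exchanging consecutive nodes is an old idea. \citet[Lemma~3.3]{bouckaert1992} observed that an exchange loses no independence exactly when the two nodes are nonadjacent or joined by what is now called a covered edge. Our addition is a rule that always finds such an exchange and makes progress toward the true graph. We have not found this rule in the literature. The consistency results for the order-based searches of \citet{solus2021} and \citet{lam2022} rest on Chickering's theorem, as does that for the recent equivalence search of \citet{ejaz2025}.

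The composite likelihood Bayesian information criterion (CLBIC) is due to \citet{gao2010}; see \citet{varin2011} for background. The statistical part of our proof is conventional. Its outline, including the comparison of effective dimensions, follows the main text of \citet{zhang2026a}, whose argument is adapted to the Gaussian likelihood in \citet{zhang2026b}.

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:theory} states the theorem and derives it from two propositions, and Section~\ref{sec:dis} discusses Meek's conjecture. The propositions are proved in the supplementary material, which is included below.

\section{Model Framework and Identifiability}\label{sec:model}

\subsection{Model Framework}

The latent vector $\eta=(\eta_1,\ldots,\eta_m)^\top$ satisfies
\[
\eta=B^\top\eta+\zeta,\qquad \zeta\sim\mathcal N(0,\Omega),
\]
where $\Omega$ is diagonal and positive definite, and the support of $B=(\beta_{jk})$ is acyclic. Its covariance matrix is
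\begin{equation}\label{eq:cov}
\Phi=(I-B^\top)^{-1}\Omega(I-B)^{-1},
\end{equation}
and the scale is fixed by requiring $\Phi$ to lie in the set $\mathcal S_m$ of positive definite correlation matrices. We observe $n$ independent copies $Y_1,\ldots,Y_n$ of a vector of $p$ indicators. The indicators are conditionally independent given $\eta$, each measures one latent variable, and their conditional distributions have a parameter $\alpha\in\mathcal A$. Indicators $j$ and $l$ have joint density $p_{jl}(\cdot,\cdot\,;\alpha,\Phi)$.

Write $\theta=(\alpha,B,\Omega)$, and mark true values by an asterisk. The true DAG $G^*$ is the support of $B^*$. A DAG $G$ \emph{induces} $\Phi$ if \eqref{eq:cov} holds for some $\Omega$ and some $B$ supported within the edges of $G$. It is \emph{compatible} if it induces $\Phi^*$.

\subsection{Markov Equivalence and Identifiability}

For a node set $A$ of a DAG, let $\An(A)$ consist of $A$ and all its ancestors. The \emph{moral graph} on $\An(A)$ is the undirected graph that joins two of its nodes when one is a parent of the other or they have a common child in $\An(A)$. For disjoint sets $A,A',S$, the DAG \emph{encodes} the independence of $\eta_A$ and $\eta_{A'}$ given $\eta_S$ if $S$ separates $A$ from $A'$ in the moral graph on $\An(A\cup A'\cup S)$. This is equivalent to d-separation \citep{lauritzen1990}. DAGs that encode the same independences form an MEC. We identify an MEC with its completed partially directed graph, and write $\C(G)$ for the class of $G$ and $\C^*=\C(G^*)$.

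We use three elementary facts.

\begin{enumerate}
\item[(F1)] A DAG induces $\Phi$ if and only if $\mathcal N(0,\Phi)$ satisfies every independence it encodes. This is the Gaussian case of the equivalence of factorization and the global Markov property \citep[Theorem~3.27]{lauritzen1996}. In particular, compatibility is a property of the MEC.

\item[(F2)] Two DAGs are equivalent if and only if they have the same adjacencies and the same v-structures, that is, triples $j\to k\leftarrow l$ with $j,l$ nonadjacent \citep{verma1990}. An edge $a\to b$ is \emph{covered} if the parent sets satisfy $\pa(b)=\pa(a)\cup\{a\}$. Such an edge lies in no v-structure before or after its reversal, and reversing it gives an equivalent DAG \citep[Lemma~1]{chickering1995}.

\item[(F3)] Let $G$ induce $\Phi$ through $B$, and let $S$ be the set of nodes preceding $k$ in a topological order of $G$. Since $\zeta_k$ is independent of $\eta_S$, the $\beta_{jk}$ with $j\in S$ are the coefficients of the regression of $\eta_k$ on $\eta_S$. They are thus smooth functions of $\Phi$, and $\beta_{jk}=0$ exactly when $\eta_j$ and $\eta_k$ are independent given $\eta_{S\setminus\{j\}}$.
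\end{enumerate}

As usual, densities that agree almost everywhere are regarded as equal.

\begin{assumption}[Identifiability from bivariate margins]\label{ass:id}
The only $(\alpha,\Phi)\in\mathcal A\times\mathcal S_m$ for which every $p_{jl}$ equals the true bivariate density is $(\alpha^*,\Phi^*)$.
\end{assumption}

\section{The DAG-CLIP Algorithm}\label{sec:alg}

\subsection{Technical Tools}

The pairwise log-likelihood is
\[
\ell_n(\theta)=\sum_{i=1}^n cl_i(\theta),\qquad
cl_i(\theta)=\sum_{j<l}\log p_{jl}(Y_{ij},Y_{il};\alpha,\Phi).
\]
Let $\Theta_G$ be the parameter space in which $B$ is supported within $G$, and let $\Theta$ be the union of these spaces over all DAGs. The unit variances determine the diagonal of $\Omega$, recursively along a topological order, as a polynomial function of $B$. The free parameters in $\Theta_G$ are therefore those of $\alpha$ and one coefficient for each edge. All derivatives refer to these parameters.

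Fix a DAG $G_\C$ in each class $\C$, and let $\widehat\theta_\C$ maximize $\ell_n$ over $\Theta_{G_\C}$. The class is scored by
\[
\CLBIC(\C)=-2\ell_n(\widehat\theta_\C)+\tr(\widehat J_\C\widehat H_\C^{-1})\log n,
\]
where $\widehat H_\C$ and $\widehat J_\C$ are the sample means of $-\nabla^2cl_i$ and $\nabla cl_i\nabla cl_i^\top$ at $\widehat\theta_\C$.

\subsection{Step 1: Screening}

Given $\lambda_n,\tau_n>0$, the first step computes an approximate maximizer $\widetilde\theta\in\Theta$ of
\[
\ell_n^{\mathrm{pen}}(\theta)=\ell_n(\theta)-n\lambda_n\sum_{j\ne k}\min(|\beta_{jk}|/\tau_n,1).
\]
The screened DAG $\widehat G^{(0)}$ has the edges $j\to k$ with $|\widetilde\beta_{jk}|\ge\tau_n$.

\subsection{Step 2: Iterative Pruning}

Let $\N(\C)$ be the set of classes obtained by deleting one edge from some DAG in $\C$. Starting at $\C(\widehat G^{(0)})$, the second step moves from the current class $\C$ to a member of $\N(\C)$ with the smallest computed score, provided this score is strictly below that of $\C$. When no such move exists, it returns the current class, denoted by $\widehat\C_n$.

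\section{Large-sample Theory}\label{sec:theory}

Throughout, $m$ and $p$ are fixed and $n\to\infty$. Let $Q(\theta)=\mathbb E\,cl_1(\theta)$, with expectations taken under the true distribution.

\begin{assumption}[Faithfulness]\label{ass:faith}
$G^*$ encodes every conditional independence of $\mathcal N(0,\Phi^*)$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}\leavevmode
\begin{enumerate}
\item[(a)] Each $\Theta_G$ is compact, and all of them restrict $(\alpha,\Phi)$ to the same compact set $K\subset\mathcal A\times\mathcal S_m$, which contains $(\alpha^*,\Phi^*)$. For each class $\C$, the function $Q$ has a unique maximizer $\theta_\C^\circ$ over $\Theta_{G_\C}$. This point is interior, and
\[
H_\C=-\mathbb E\,\nabla^2cl_1(\theta_\C^\circ),\qquad
J_\C=\operatorname{Var}\{\nabla cl_1(\theta_\C^\circ)\}
\]
are positive definite. The standard regularity conditions for composite likelihood estimation hold for each class.

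\item[(b)] We have $\lambda_n\to0$, $n\lambda_n\to\infty$, $\tau_n\to0$ and
$\ell_n^{\mathrm{pen}}(\widetilde\theta)\ge\sup_\Theta\ell_n^{\mathrm{pen}}-\op(n)$.
The computed scores differ from $\CLBIC$ by $\op(\log n)$, uniformly over the classes.
\end{enumerate}
\end{assumption}

These are Assumptions 2--4 of \citet{zhang2026a}, except that we omit their joint conditions on nested pairs of classes. They list the standard conditions in a supplement that is not part of their posted paper and that we have not seen. We take the textbook ones:
\begin{itemize}
\item $cl_1$ is continuous in $(\alpha,\Phi)\in K$, and $|cl_1|$ has an integrable upper bound on $K$;
\item near each $\theta_\C^\circ$, it is twice continuously differentiable, and $\|\nabla cl_1\|^2$ and $\|\nabla^2cl_1\|$ have integrable upper bounds.
\end{itemize}
Apart from smoothness, these conditions enter only through the familiar conclusions of Lemma~\ref{lem:standard}. Any other version that gives those conclusions would serve equally well.

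\begin{theorem}[Consistency of DAG-CLIP; \citealp{zhang2026a}]\label{thm:main}
Under Assumptions~\ref{ass:id}--\ref{ass:reg},
\[
\mathbb P(\widehat\C_n=\C^*)\longrightarrow1.
\]
\end{theorem}

We derive the theorem from one proposition for each step. Put $\deff(\C)=\tr(J_\C H_\C^{-1})$.

\begin{proposition}[Screening step]\label{prop:screen}
Under Assumptions~\ref{ass:id} and~\ref{ass:reg}, the DAG $\widehat G^{(0)}$ is compatible with probability tending to one.
\end{proposition}

\begin{proposition}[Pruning step]\label{prop:prune}
Part (i) below holds under Assumption~\ref{ass:faith}, and parts (ii) and (iii) hold under Assumptions~\ref{ass:id} and~\ref{ass:reg}(a).
\begin{enumerate}
\item[(i)] If $\C$ is compatible and no member of $\N(\C)$ is compatible, then $\C=\C^*$.
\item[(ii)] There is a constant $\delta>0$ such that
\begin{align*}
\CLBIC(\C)+2\ell_n(\theta^*)&=\deff(\C)\log n+\op(\log n)&&\text{if $\C$ is compatible,}\\
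\CLBIC(\C)+2\ell_n(\theta^*)&\ge2\delta n+\op(n)&&\text{otherwise.}
\end{align*}
\item[(iii)] If $\C$ and $\C'\in\N(\C)$ are compatible, then $\deff(\C')<\deff(\C)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are finitely many classes, and numerical errors of order $\op(\log n)$ do not affect part (ii). Hence, with probability tending to one, the following statements hold together for the computed scores:
\begin{itemize}
\item the starting class is compatible, by Proposition~\ref{prop:screen};
\item every compatible class scores below every incompatible class, by (ii);
\item every compatible $\C$ scores above every compatible member of $\N(\C)$, by (ii) and (iii).
\end{itemize}
The search stops, since each move removes an edge. By the first two statements it visits only compatible classes. By the third, $\N(\widehat\C_n)$ has no compatible member. Part (i) gives $\widehat\C_n=\C^*$.
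\end{proof}

\section{Discussion}\label{sec:dis}

The proof of Proposition~\ref{prop:prune}(i) also establishes Meek's conjecture. Let $G$ and $G^*$ be any DAGs such that $G^*$ encodes every independence that $G$ encodes. Choose a Gaussian distribution faithful to $G^*$ \citep[Theorem~3.2]{spirtes2000}, so that $G$ is compatible, and choose a topological order of $G$. Now alternate two operations: delete the edges whose coefficients are zero, and perform the exchange of Section~\ref{sup:graph}. The deletions ensure condition \eqref{eq:edges} for the current graph and order, which is all that the exchange requires. The process ends at $G^*$ and uses only deletions and reversals of covered edges. Read backward, it is the sequence that \citet{meek1997} conjectured to exist.

In the terminology of Section~\ref{sup:graph}, each exchange moves a late node in front of a node that is not late, and no node ever becomes late. Thus no edge is reversed twice. Suppose that $r$ edges of $G$ are oriented oppositely in $G^*$ and that $s$ are absent from $G^*$. Then there are at most $r+s$ reversals and $s$ deletions, which is the bound $r+2s$ of \citet[Theorem~4]{chickering2002}.

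The exchange rule refers to the unknown graph $G^*$, so it is a proof device and does not change the algorithm. The limitations of the original theorem also remain. The dimension is fixed, and the accuracy of the screening solution is an assumption.

\appendix
\section{Supplementary Material}

\subsection{Proof of Proposition~\ref{prop:prune}(i)}\label{sup:graph}

Let $G$ be any DAG in $\C$ and $\pi$ any topological order of $G$. When $G$ induces $\Phi^*$, none of its edges has coefficient zero, since deleting such an edge would give a compatible member of $\N(\C)$. By (F3), for $j$ preceding $k$ in $\pi$,
\begin{equation}\label{eq:edges}
j\to k\text{ in }G
\iff
\eta_j\text{ and }\eta_k\text{ are dependent given the other predecessors of }k.
\end{equation}
Since $G^*$ is the support of $B^*$, the same equivalence holds for $G^*$ and any of its topological orders.

From now on, $\An$ and moral graphs refer to $G^*$. Call a node \emph{late} in $\pi$ if it is an ancestor, in $G^*$, of a node that precedes it. Among all pairs $(G,\pi)$ as above, choose one that minimizes the sum of the positions of the late nodes. If no node is late, then $\pi$ is a topological order of $G^*$. In that case \eqref{eq:edges} gives $G=G^*$, and we are done.

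Otherwise, let $b$ be the first late node, $a$ the node immediately before it, and $S$ the set of nodes before $a$. As $b$ is late and $a$ is not,
\[
W:=\An(S\cup\{a\})=\An(S\cup\{a,b\}),\qquad a\notin\An(S).
\]
In $G^*$, the node $a$ has no child in $W$: a child in $\An(S)$ would put $a$ in $\An(S)$, and a child in $\An(\{a\})$ would close a cycle. Let $U$ be the moral graph on $W$. The neighbors of $a$ in $U$ are then its parents in $G^*$, and these are pairwise adjacent in $U$. So a path of $U$ that passes through $a$ can be shortened to skip $a$.

By (F1) and faithfulness, dependence is the same as failure of separation in the appropriate moral graph. For the edges into $a$ and into $b$, that graph is $U$. Hence \eqref{eq:edges} shows that, for $k\in\{a,b\}$ and $j$ preceding $k$,
\begin{equation}\label{eq:paths}
j\to k\text{ in }G
\iff
U\text{ has a path from $j$ to $k$ with no interior node in }S.
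\end{equation}
For $k=b$ and $j\in S$ the path must also avoid $a$, but we have just seen that this is no restriction.

Suppose that $a\to b$ is an edge of $G$. By \eqref{eq:paths}, $a$ and $b$ lie in the same connected component of $U-S$. For $j\in S$, each of the statements $j\to a$ and $j\to b$ then says that $j$ has a neighbor in this component. Thus $a\to b$ is covered in $G$.

Now exchange $a$ and $b$ in $\pi$, and reverse the edge $a\to b$ if it is present. By (F2), the result is again a DAG in $\C$ with a topological order. The node $a$ is still not late, because it has no child in $W\supseteq\An(S\cup\{b\})$. The node $b$ has moved one position earlier, and all other nodes keep their positions and their sets of predecessors. The sum of the positions of the late nodes has therefore decreased, a contradiction.\qed

\subsection{Likelihood Preliminaries}

\begin{lemma}\label{lem:standard}
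Under Assumption~\ref{ass:reg}(a), $Q$ is continuous and $\sup_\Theta|\ell_n/n-Q|=\op(1)$. Moreover, for each class $\C$,
\[
\mathbb E\,\nabla cl_1(\theta_\C^\circ)=0,\qquad
\tr(\widehat J_\C\widehat H_\C^{-1})=\deff(\C)+\op(1),\qquad
\ell_n(\widehat\theta_\C)-\ell_n(\theta_\C^\circ)=\Op(1).
\]
\end{lemma}

\begin{proof}
For a continuous function on a compact parameter set with an integrable envelope, sample means converge uniformly in probability to the expectation, which is continuous \citep[Lemma~2.4]{newey1994}. This gives the first claim. Uniqueness of the maximizer then gives $\widehat\theta_\C\to\theta_\C^\circ$ in probability. Differentiating $Q$ under the expectation at its interior maximizer gives the zero mean. The same uniform law, applied to the derivatives near $\theta_\C^\circ$, gives $\widehat H_\C\to H_\C$ and $\widehat J_\C\to J_\C$ in probability.

Finally, let $u=\widehat\theta_\C-\theta_\C^\circ$ and $g=\nabla\ell_n(\theta_\C^\circ)$. Then $g=\Op(\sqrt n)$, as a sum of independent copies of a centered vector with finite variance. Take $c>0$ below the smallest eigenvalue of $H_\C$. By Taylor's theorem and the uniform law for the Hessian, with probability tending to one,
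\[
0\le\ell_n(\widehat\theta_\C)-\ell_n(\theta_\C^\circ)
\le\|g\|\|u\|-\frac{nc}{2}\|u\|^2
\le\frac{\|g\|^2}{2nc}=\Op(1).\qedhere
\]
\end{proof}

Let $\Delta(\theta)=Q(\theta^*)-Q(\theta)$. It is a sum of Kullback--Leibler divergences between bivariate margins. It is therefore nonnegative and, by Assumption~\ref{ass:id}, vanishes exactly when $(\alpha,\Phi)=(\alpha^*,\Phi^*)$. We claim that there is a $\delta>0$ such that
\begin{equation}\label{eq:gap}
\Delta(\theta)+\sum_{j\to k\text{ not in }G}|\beta_{jk}|\ge\delta
\qquad\text{for all $\theta\in\Theta$ and all incompatible DAGs $G$.}
\end{equation}
Indeed, the left side is continuous on the compact set $\Theta$, and a zero would show that $G$ induces $\Phi^*$. It thus has a positive minimum for each of the finitely many incompatible $G$.

\subsection{Proof of Proposition~\ref{prop:screen}}

The penalty lies between $0$ and $n\lambda_nm^2=o(n)$, so Assumption~\ref{ass:reg}(b) gives $\ell_n(\widetilde\theta)\ge\ell_n(\theta^*)-\op(n)$. By Lemma~\ref{lem:standard}, $\Delta(\widetilde\theta)=\op(1)$. At $\theta=\widetilde\theta$ and $G=\widehat G^{(0)}$, the left side of \eqref{eq:gap} is then at most $\op(1)+m^2\tau_n$. This is below $\delta$ with probability tending to one, and in that event $\widehat G^{(0)}$ is compatible.\qed

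\subsection{Proof of Proposition~\ref{prop:prune}(ii) and (iii)}

\paragraph{Part (ii).}
If $\C$ is compatible, then $\Delta$ attains zero on $\Theta_{G_\C}$, so $\theta_\C^\circ$ corresponds to $(\alpha^*,\Phi^*)$. Hence $\ell_n(\theta_\C^\circ)=\ell_n(\theta^*)$, and the expansion follows from Lemma~\ref{lem:standard}. If $\C$ is incompatible, then \eqref{eq:gap} gives $\Delta(\widehat\theta_\C)\ge\delta$. By the lemma, $\ell_n(\theta^*)-\ell_n(\widehat\theta_\C)\ge\delta n+\op(n)$, while the penalty is $\Op(\log n)$.

\paragraph{Part (iii).}
By (F1), every matrix induced by $G_{\C'}$ is also induced by $G_\C$. Map the free parameters of $G_{\C'}$ to those of $G_\C$ by forming $\Phi$, taking the regression coefficients in (F3), and keeping $\alpha$. This map is smooth and preserves $cl_1$. It sends $\theta_{\C'}^\circ$ to $\theta_\C^\circ$, since both correspond to $(\alpha^*,\Phi^*)$. The same recipe in the opposite direction gives a smooth left inverse. The Jacobian $D$ at $\theta_{\C'}^\circ$ therefore has full column rank, and by (F2) it has one more row than it has columns.

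Since $\mathbb E\,\nabla cl_1(\theta_\C^\circ)=0$, the chain rule gives
\[
H_{\C'}=D^\top H_\C D,\qquad J_{\C'}=D^\top J_\C D.
\]
Let $A=H_\C^{-1/2}J_\C H_\C^{-1/2}$, which is positive definite, and let
\[
P=H_\C^{1/2}D\,(D^\top H_\C D)^{-1}D^\top H_\C^{1/2}.
\]
Then $\deff(\C)=\tr A$ and $\deff(\C')=\tr(AP)$. The matrix $P$ is the orthogonal projection onto a hyperplane. If $v$ is a unit normal to that hyperplane, then
\[
\deff(\C)-\deff(\C')=\tr\{A(I-P)\}=v^\top Av>0,
\]
as required.\qed

\end{document}
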